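\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pth}{p_{\rm th}}

\begin{document}

\title{Unconditional purification of a monitored quantum oscillator by measurement-angle feedback: a no-go bound and a 3~dB threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Steering the angle of a continuous quadrature measurement purifies the state of a thermally damped oscillator conditioned on the measurement record. We ask how far this purification can be made unconditional when the angle may depend on the record but no feedback force is available. The oscillator starts in equilibrium, and we consider the long-time average of the purity of its record-averaged state. In an isotropic measurement frame, we prove that no protocol exceeds the thermal purity. For a frame squeezed by a parameter $s$, we find the exact critical value $\nu_c(s)$ of the measurement-to-bath strength ratio $\nu$. Below it, the gain over the thermal purity is bounded by a constant depending only on $s$ and $\nu$. Above it, one detector of any nonzero efficiency, switched without bandwidth limits, gives an arbitrarily large gain as the bath occupation and the quality factor grow at fixed $\nu$. The critical value is finite precisely when $e^{2|s|}>2$, that is, beyond 3~dB. Finally, for any bath and any single detector of efficiency $\eta>0$, switching between two angles brings the unconditional purity arbitrarily close to $\sqrt\eta$, provided that $|s|$ and then the oscillator frequency are taken large enough.
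\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Continuous measurement can hold a hot oscillator in a nearly pure state. The center of that state wanders in phase space, however, and only an observer who has the measurement record knows where it is. Anyone else must use the record-averaged, or \emph{unconditional}, state. The standard way to make this state pure as well is to apply a force that cancels the estimated displacement~\cite{doherty,wisemandoherty,bergenfeldt,rossi}.

Sabbagh, Movilla Miangolarra, Jordan, and Georgiou~\cite{source} recently studied a setting with no such force. The detectors are prescribed, and the sole control is the angle $\theta_t$ of the monitored quadratures
\begin{align}\label{eq:quad}
\begin{bmatrix}\hat q_1\\ \hat q_2\end{bmatrix}
=e^{\theta_tJ}D_s\begin{bmatrix}\hat X\\ \hat P\end{bmatrix},
\quad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
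\end{align}
of the oscillator $\hat H=\hbar\omega(\hat X^2+\hat P^2)/2$. Here $[\hat X,\hat P]=i$, and $D_s=\diag(e^s,e^{-s})$ describes the anisotropy of the measurement frame. They compare four families of protocols and obtain large improvements in the conditional purity. All four are independent of the record, so their unconditional purity is at most the thermal value $\pth$. Since the conditional covariance obeys a noiseless equation, they raise record-dependent control only as a prospect for non-Gaussian states.

There is reason to expect feedback to matter even for Gaussian states. Position-dependent noise concentrates a particle where the noise is weak~\cite{landauer,buttiker}. Jacobs~\cite{jacobs} used this effect to stabilize a qubit by backaction alone, adapting both the basis and the strength of a measurement, and asked under what restrictions on the observables such control remains effective. Measurement-only control of finite-level systems was also developed in Ref.~\cite{ashhab} and demonstrated in Ref.~\cite{blok}. The model \eqref{eq:quad} is a severe restriction: the detector strengths are fixed, the observables are linear, and every setting heats the oscillator on average. We know of no earlier bounds for feedback of this kind in an oscillator.

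Herein, we determine how far the purification of Ref.~\cite{source} can be made unconditional with the same single control. Our figure of merit is the long-time average $\bar p_\infty$ of the unconditional purity, starting from equilibrium. The results are as follows.

\textit{i) Isotropic frames (Sec.~\ref{sec:iso}).}
For $s=0$, every feedback protocol obeys
\begin{align}
\bar p_\infty\leq\pth .
\end{align}

\textit{ii) A sharp threshold (Sec.~\ref{sec:aniso}).}
Let $\nu$ be the measurement-to-bath strength ratio of Ref.~\cite{source}. We give an explicit $\nu_c(s)$ such that, with the supremum taken over protocols and over all system parameters at fixed $s$ and $\nu$,
\begin{align}\label{eq:dichotomy}
\sup\frac{\bar p_\infty}{\pth}\;
\begin{cases}
<\infty,&\nu<\nu_c(s),\\
=\infty,&\nu>\nu_c(s).
\end{cases}
\end{align}
Moreover, $\nu_c(s)$ is finite if and only if $e^{2|s|}>2$.

\textit{iii) Two-angle protocols (Sec.~\ref{sec:two}).}
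For any bath and any single detector of efficiency $\eta>0$, one can approach $\bar p_\infty=\sqrt\eta$ by taking $|s|$ and then $\omega$ large. When $\sqrt\eta\geq\pth$, this is the ceiling even for the conditional purity.

The link to analysis is that $\bar p_\infty$ is a space-time $L^2$ norm of the solution of a Fokker--Planck equation with a controlled diffusion matrix. Our upper bounds adapt the method of Cordes~\cite{cordes} and its parabolic version~\cite{maugeri,dokuchaev}. Our protocols above threshold adapt the staircase laminates of Refs.~\cite{faraco,conti,astala}. Related failures of $L^p$ estimates, with $p\neq2$, for parabolic equations in one space dimension appear in Refs.~\cite{krylov,dongli}. What makes \eqref{eq:dichotomy} sharp is that the two methods meet exactly on the diffusion matrices generated by \eqref{eq:quad}.

Section~\ref{sec:model} derives the unconditional dynamics, and Sec.~\ref{sec:outlook} discusses timescales and limitations. All proofs are in the Appendix.

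\section{Unconditional dynamics}\label{sec:model}

\subsection{Stochastic master equation and protocols}

We use the model of Ref.~\cite{source}. The bath has decay rate $\kappa>0$ and occupation $\bar n$. The detectors have strengths $k_1,k_2\geq0$, not both zero, and efficiencies $\eta_1,\eta_2\in[0,1]$. The conditional state obeys
\begin{align}
\dd\hat\rho_t={}&\frac{[\hat H,\hat\rho_t]}{i\hbar}\dd t
+2\kappa\big((\bar n+1)\mathcal D[\hat a]+\bar n\mathcal D[\hat a^\dagger]\big)\hat\rho_t\dd t\nonumber\\
&+\sum_{j}\Big(\frac{k_j}{4}\mathcal D[\hat q_j]\hat\rho_t\dd t
+\frac{\sqrt{\eta_jk_j}}{2}\mathcal H[\hat q_j]\hat\rho_t\dd W^j_t\Big),
\end{align}
where $\hat a=(\hat X+i\hat P)/\sqrt2$, $\mathcal D[\hat c]\hat\rho=\hat c\hat\rho\hat c^\dagger-\{\hat c^\dagger\hat c,\hat\rho\}/2$, and $\mathcal H[\hat q]\hat\rho=\{\hat q,\hat\rho\}-2\tr(\hat q\hat\rho)\hat\rho$. A \emph{single detector} means $k_2=0$, and we then write $\eta=\eta_1$.

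A \emph{protocol} is any process $\theta_t$ that is progressively measurable for a filtration in which $(W^1,W^2)$ is a standard Wiener process. It may use the whole past record, a clock, and private randomness, and it may switch arbitrarily fast. The initial state is always thermal, with purity
\begin{align}
\pth=1/M,\qquad M:=2\bar n+1.
\end{align}
The unconditional state is $\bar\rho_t:=\E\hat\rho_t$. We write
\begin{align}
\langle u\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tu_t\,\dd t,
\end{align}
and define $\bar p_t:=\tr\bar\rho_t^2$ and $\bar p_\infty:=\langle\bar p\rangle$.

\subsection{Dimensionless form}

Purity is invariant under rotations of phase space. We may therefore work in the frame rotating with the oscillator. We may also assume $s\geq0$, since a quarter turn reverses the sign of $s$. In derivations we set $\kappa=1$. The strength ratio is
\begin{align}
\nu:=\frac{k_1+k_2}{4\kappa M}.
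\end{align}

The conditional state remains Gaussian. In the rotating frame, its mean and covariance satisfy~\cite{doherty,source}
\begin{subequations}\label{eq:gauss}
\begin{align}
\dd\mu_t&=-\mu_t\dd t+\dd\mathcal M_t,\label{eq:mean}\\
\dot\Sigma_t&=-2\Sigma_t+Ma_t-\Sigma_tR_t\Sigma_t,\label{eq:riccati}
\end{align}
\end{subequations}
with $\mu_0=0$ and $\Sigma_0=MI/2$. Here $\mathcal M_t$ is a martingale with quadratic variation $\Sigma_tR_t\Sigma_t\dd t$, and $R_t=U_t\diag(\eta_1k_1,\eta_2k_2)U_t^\top$ with $U_t=e^{\omega tJ}D_se^{-\theta_tJ}$. Thermal noise and backaction combine into
\begin{align}\label{eq:at}
a_t=I+\nu B_{\omega t}P_tB_{\omega t}^\top,
\end{align}
where
\begin{align*}
B_\varphi:=e^{\varphi J}D_s^{-1},\qquad
P_t:=e^{-\theta_tJ}\frac{\diag(k_2,k_1)}{k_1+k_2}e^{\theta_tJ}.
\end{align*}
Thus $P_t\geq0$ and $\tr P_t=1$. For a single detector, $P_t$ is an arbitrary rank-one projector and
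\begin{align}\label{eq:single}
R_t=4\eta M\adj(a_t-I),\qquad \adj X:=JXJ^\top.
\end{align}

\subsection{Purity dynamics}

Let $Z_t$ be a random vector which, given the past, is Gaussian with mean $\mu_t/\sqrt M$ and covariance $\Sigma_t/M$. Denote this conditional density by $N_t(z)$, and set
\begin{align}
f_t:=\E N_t,\qquad A_t:=\E[a_tN_t].
\end{align}
Then $f_t$ is the rescaled Wigner function of $\bar\rho_t$. Let $w_t(\xi):=\E e^{i\xi\cdot Z_t}$ and $\widehat A_t$ be the Fourier transforms of $f_t$ and $A_t$. When It\^o's formula is applied to $\exp(i\xi\cdot\mu_t/\sqrt M-\xi^\top\Sigma_t\xi/2M)$, the terms containing $R_t$ cancel from the drift. This gives the equivalent equations
\begin{subequations}
\begin{align}
(\partial_t+\xi\cdot\nabla)w&=-\tfrac12\xi^\top\widehat A\,\xi,\label{eq:FPF}\\
\partial_tf&=\nabla\cdot(zf)+\tfrac12\partial_i\partial_jA_{ij},\label{eq:FP}
\end{align}
\end{subequations}
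with repeated indices summed. We normalize $L^2$ norms with the measures $2\pi\,\dd z$ and $\dd\xi/2\pi$. The \emph{gain} is then
\begin{align}
g_t:=\bar p_t/\pth=\|f_t\|^2=\|w_t\|^2\leq M.
\end{align}
Since $\tfrac{\dd}{\dd t}\E|Z_t|^2=-2\E|Z_t|^2+\E\tr a_t$, we also have
\begin{align}\label{eq:moment}
1\leq\E|Z_t|^2\leq1+\nu e^{2s}/2.
\end{align}
By \eqref{eq:riccati}, the same upper bound holds pathwise for $\tr\Sigma_t/M$. The lower bound says that no protocol brings the mean energy below its thermal value.

For a deterministic protocol, $\bar\rho_t$ is Gaussian with covariance at least $MI/2$, and so $g_t\leq1$. Feedback correlates $a_t$ with $Z_t$. The effective diffusion matrix $A_t/f_t$ then varies across phase space, and $\bar\rho_t$ need not be Gaussian.

\section{Isotropic frames}\label{sec:iso}

When $s=0$, the controller can orient the backaction differently at each point of phase space, but the trace of $a_t$ is fixed. The next result shows that orientation alone cannot purify the oscillator. Its proof is in Appendix~\ref{app:iso}.

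\begin{proposition}\label{prop:iso}
Let $s=0$. For all system parameters and every protocol,
\begin{align}\label{eq:nogo}
\bar p_\infty\leq\Big(2\bar n+1+\frac{\min(k_1,k_2)}{4\kappa}\Big)^{-1}\leq\pth .
\end{align}
The first inequality is an equality when $k_1=k_2$.
\end{proposition}

The contrast with the conditional purity is large. Under fast rotation at fixed $\nu$, the conditional purity for a single detector tends to $\sqrt{\eta\nu/(\nu+2)}$ as $\bar n\to\infty$~\cite{source}. By \eqref{eq:nogo}, the unconditional purity tends to zero under any feedback law.

\section{Impact of anisotropy}\label{sec:aniso}

\subsection{Accessible diffusion matrices}

When $s\neq0$, the angle also changes the amount of backaction. During half an oscillation period, the strong axis of the frame sweeps through every direction. The averages of \eqref{eq:at} over this time lie in
\begin{align}\label{eq:Aset}
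\mathcal A:=\Big\{I+\frac\nu\pi\int_0^\pi B_\varphi P(\varphi)B_\varphi^\top\dd\varphi\Big\},
\end{align}
where $P$ ranges over measurable functions with $P\geq0$ and $\tr P=1$. This set is compact, convex, and invariant under rotations. Rapid switching lets a single detector approximate any of its points.

Write $c_s=\cosh2s$ and $s_s=\sinh2s$, and define
\begin{align}
h(\delta)&:=\frac1\pi\int_0^\pi\!\sqrt{(c_s+s_s\delta\cos\varphi)^2+\delta^2-1}\;\dd\varphi,\label{eq:h}\\
\frac{2}{\nu_c(s)}&:=\max_{\delta\geq1}\frac{h(\delta)-s_s}{\delta^2}-e^{-2s}.\label{eq:nuc}
\end{align}
The choice $\delta=1$ shows that the right side of \eqref{eq:nuc} is nonnegative. If it vanishes, we set $\nu_c=\infty$. For negative $s$, we set $\nu_c(s)=\nu_c(|s|)$.

For a symmetric matrix $H$, let $H^\circ$ be its traceless part and let $|H|^2:=\frac12\sum_{ij}|H_{ij}|^2$. For a scalar $F$ and $c>0$, define
\begin{align}\label{eq:Q}
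Q_c(F,H):=|H^\circ|^2-c\,\Re(\overline F\tr H)+c^2|F|^2.
\end{align}
The inequality $Q_c(1,a)<0$ is the parabolic Cordes condition in two dimensions, with $c$ fixing the unit of time. The following alternative is proved in Appendix~\ref{app:geometry}.

\begin{proposition}\label{prop:geometry}
(a) $\nu_c(s)<\infty$ if and only if $e^{2|s|}>2$.

(b) If $\nu<\nu_c(s)$, there are $c,q>0$ such that $Q_c(1,a)\leq-q$ for all $a\in\mathcal A$.

(c) If $\nu>\nu_c(s)$, the interior of $\mathcal A$ contains matrices $\diag(a_1,a_2)$ and $bI$ with
\begin{align}\label{eq:gap}
\sqrt{a_1}-\sqrt{a_2}>2\sqrt b.
\end{align}
\end{proposition}

Two familiar settings explain the value 3~dB. Tracking one quadrature of the rotating frame gives the average $\diag(1+\nu,1)$ for every $s$. Holding the detector on the weak axis gives $(1+\nu e^{-2s}/2)I$. For large $\nu$, this pair satisfies \eqref{eq:gap} exactly when $e^{2s}>2$. Parts (a) and (b), with the next proposition, show that no other choice lowers the threshold.

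\subsection{Bounded gain below the threshold}

The next bound holds at every oscillator frequency and involves no averaging approximation. Appendix~\ref{app:bounded} proves it by treating two ranges of phase-space scales separately. Fine structure is controlled as in the isotropic case. Coarse structure changes little in one period and is controlled by $Q_c$.

\begin{proposition}\label{prop:bounded}
If $\nu<\nu_c(s)$, there is a finite $C(s,\nu)$ such that
\begin{align}
\bar p_\infty\leq C(s,\nu)\,\pth
\end{align}
for all $\omega,\kappa>0$ and $\bar n\geq0$, all detector pairs with strength ratio $\nu$, and all protocols.
\end{proposition}

\subsection{Unbounded gain above the threshold}

Above the threshold, we build a fine pattern in the Wigner function from three operations. Two of them modulate the diffusion in stripes along the coordinate axes, which collects probability in the quieter stripes. The third modulates the diffusion so quickly in time that the density cannot respond. On part of phase space, the three together restore the original diffusion matrix at a higher density. They can then be repeated on a finer scale. Condition \eqref{eq:gap} ensures that each repetition multiplies a lower bound on the purity by a fixed factor greater than one. Appendix~\ref{app:unbounded} gives the construction and its realization by a quantum detector.

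\begin{proposition}\label{prop:unbounded}
Fix $s$, $\nu>\nu_c(s)$, $\eta>0$, and $G>0$. There is an $M_0$ with the following property. Whenever $2\bar n+1\geq M_0$ and $\omega/\kappa\geq M_0$, a single detector of efficiency $\eta$ and strength ratio $\nu$ admits a protocol with
\begin{align}
\bar p_t\geq G\,\pth\quad\text{for all sufficiently large }t.
\end{align}
The protocol is piecewise constant and reads the conditional mean twice per oscillation period.
\end{proposition}

Propositions~\ref{prop:bounded} and~\ref{prop:unbounded} establish \eqref{eq:dichotomy}. The critical strength need not be large. The radicand in \eqref{eq:h} equals $(s_s+c_s\delta\cos\varphi)^2+\delta^2\sin^2\varphi$, so $h(\delta)\geq2c_s\delta/\pi$. Taking $\delta=\pi$ gives $\nu_c=O(e^{-2|s|})$ for large $|s|$. It also gives $\nu_c<8$ at the anisotropy $s=1$ used in Ref.~\cite{source}.

\section{Two-angle protocols}\label{sec:two}

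Proposition~\ref{prop:unbounded} concerns a ratio of purities, both of which may be small. With large anisotropy, the unconditional purity itself can be high. The angles $\theta=0$ and $\theta=\pi/2$ then give a strong and a weak measurement, and switching between them imitates stroboscopic monitoring~\cite{ruskov,brunelli}.

Following the diffusion-gradient idea of Ref.~\cite{jacobs}, we measure weakly when the state is near the target and strongly otherwise. For an oscillator, one must also limit the time lost to long excursions in phase space. We do so by timing the strong measurement so that its backaction is mostly radial.

Let $\hat\rho_\eta$ be the centered Gaussian state with covariance $\Sigma_\eta:=I/(2\sqrt\eta)$, whose purity is $\sqrt\eta$. Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. The following is proved in Appendix~\ref{app:two}.

\begin{proposition}\label{prop:two}
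Fix $\kappa$, $\bar n$, a single detector with $k_1,\eta>0$, and $\epsilon>0$. For all sufficiently large $|s|$ and all $\omega\geq\omega_0(s)$, a protocol with values in $\{0,\pi/2\}$ achieves
\begin{align}\label{eq:close}
\big\langle\|\bar\rho-\hat\rho_\eta\|_2\big\rangle\leq\epsilon,
\end{align}
and hence $|\bar p_\infty-\sqrt\eta|\leq2\epsilon$. Conversely, if $\sqrt\eta\geq\pth$, every protocol for this detector has $\bar p_t\leq\E\tr\hat\rho_t^2\leq\sqrt\eta$, for all $s$, $\omega$, and $t$.
\end{proposition}

For $\eta=1$, the oscillator is thus found in its ground state with time-averaged probability close to one. This is consistent with \eqref{eq:moment}, because the energy is carried by rare, large excursions.

\section{Physical timescales and conclusions}\label{sec:outlook}

\emph{Physical timescales.}
Both limits in Proposition~\ref{prop:unbounded} are necessary. The gain never exceeds $2\bar n+1$. For any fixed $s$ and $\nu$, Eq.~\eqref{eq:high} below also bounds its time average by a constant times $1+\omega/\kappa$. An unbounded gain therefore requires a hot bath and a high quality factor. Our protocols switch the angle within each oscillation period and assume negligible latency. They establish what the model permits and have not been optimized for experiments.

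\emph{Conclusions.}
Anisotropy raises or lowers the conditional purities found in Ref.~\cite{source}. For the unconditional purity it decides what is possible. Without it, no feedback on the angle sustains a purity above the thermal one. Beyond 3~dB, and only there, the gain at fixed strength ratio can be unbounded. For large anisotropy and frequency, the efficiency limit of a single detector is approached with no feedback force.

Several questions remain open. We have not decided the case $\nu=\nu_c$, nor found how fast the gain grows with $\bar n$ above the threshold. For $0<|s|\leq\frac12\ln2$, we do not know whether $C(s,\nu)$ can be taken independent of $\nu$. Finally, Propositions~\ref{prop:iso} and~\ref{prop:bounded} concern time averages and do not bound the purity at an isolated instant.

\appendix*
\section{Proofs}

Throughout, $\kappa=1$ and $s\geq0$. Integrals over $\xi$ use the measure $\dd\xi/2\pi$. On bounded time intervals, $\Sigma_t$ lies between deterministic positive multiples of $I$, and $\mu_t$ has bounded moments of all orders. Hence $f_t$ and $A_t$ are Schwartz functions, locally uniformly in $t$, which justifies the integrations by parts below. For a real unit vector $n$ and a complex symmetric $H$, we use
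\begin{align}\label{eq:nHn}
|n^\top H^\circ n|\leq|H^\circ|.
\end{align}

\subsection{Proposition~\ref{prop:iso}}\label{app:iso}

We first derive an inequality valid for every $s$. Write $P_t=(I+V_t)/2$, where $V_t$ is traceless and
\[
|V_t|=\beta:=\frac{|k_1-k_2|}{k_1+k_2}.
\]
Set $y:=|B_{\omega t}^\top\xi|^2$ and $n:=B_{\omega t}^\top\xi/\sqrt y$. By \eqref{eq:at},
\[
\xi^\top\widehat A\,\xi=|\xi|^2w+\tfrac\nu2\,y\,(w+\gamma),
\]
where $\gamma=n^\top\widehat{\E[V_tN_t]}\,n$. Since $N_t\geq0$, we have $|\E[V_tN_t]|\leq\beta f_t$ pointwise. Plancherel's theorem and \eqref{eq:nHn} give $\|\gamma\|\leq\beta\|w\|$.

For $L>0$, define
\[
\mathcal E_t:=\int\frac{|w|^2}{y+L}\in[0,M/L],\qquad\lambda:=\frac{L}{y+L}.
\]
Using \eqref{eq:FPF} and $\nabla\cdot[\xi/(y+L)]=2L/(y+L)^2$, we obtain
\begin{align*}
\dot{\mathcal E}={}&\int\frac{2L-\dot y}{(y+L)^2}|w|^2\\
&-\int\frac{|\xi|^2|w|^2+\frac\nu2y\,(|w|^2+\Re\,\overline w\gamma)}{y+L}.
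\end{align*}
In the first integral, $|w|\leq1$, and $\int2L/(y+L)^2=1$ because $\det B_\varphi=1$. Moreover, $y=|\xi|^2(c_s+s_s\cos\psi)$ for a phase with $|\dot\psi|=2\omega$. Since $|\sin\psi|\leq c_s+s_s\cos\psi$, we have $|\dot y|\leq2\omega s_sy$.

In the second integral, use $|\xi|^2\geq e^{-2s}y$, $y/(y+L)=1-\lambda$, and $\int|w||\gamma|\leq\beta g$. Altogether,
\begin{multline}\label{eq:balance}
\dot{\mathcal E}+\big[e^{-2s}+\tfrac\nu2(1-\beta)\big]g\\
\leq1+\Big(1+\frac\nu2+\frac{2\omega s_s}{L}\Big)\int\lambda|w|^2.
\end{multline}

Now take $s=0$. Since $|w|\leq1$,
\[
\int\lambda|w|^2\leq\|\lambda\|\,\|w\|\leq\sqrt{LM/2}.
\]
Average \eqref{eq:balance} in time, using that $\mathcal E$ is bounded, and then let $L\to0$. This gives $\langle g\rangle\leq[1+\nu(1-\beta)/2]^{-1}$, which is \eqref{eq:nogo}. If $k_1=k_2$, then $a_t=(1+\nu/2)I$ for every protocol, and $g_t\to(1+\nu/2)^{-1}$.
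\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:geometry}}\label{app:geometry}

Let $\sigma_z=\diag(1,-1)$ and $\delta\geq0$. The matrix $B_\varphi^\top(\delta\sigma_z-I)B_\varphi$ has determinant $1-\delta^2$ and trace $-2(c_s+s_s\delta\cos2\varphi)$. The mean over $\varphi$ of its largest eigenvalue is therefore $h(\delta)-c_s$. By rotation invariance and pointwise maximization over $P(\varphi)$,
\begin{align}\label{eq:support}
\max_{a\in\mathcal A}\big(2\delta|a^\circ|-\tr a\big)=\nu\big(h(\delta)-c_s\big)-2.
\end{align}
We need two bounds on $h$:
\begin{align}
h(\delta)&\leq c_s+\tfrac12(\delta^2-1),&&e^{2s}\leq2,\ \delta\geq0,\label{eq:h1}\\
h(\delta)&\leq s_s+e^{-2s}\delta^2,&&e^{2s}\geq2,\ \delta\leq1.\label{eq:h2}
\end{align}

For \eqref{eq:h1}, put $x:=(\delta^2-1)/2\geq-1/2$ and $m:=c_s-s_s^2$. Since $1\leq c_s\leq5/4$, we have $11/16\leq m\leq1$. Hence
\[
d:=(c_s+x)^2-s_s^2\delta^2=1+2mx+x^2>0.
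\]
The function $Y:=c_s+x+s_s\delta\cos\varphi$ is thus positive, and $1/Y$ has mean $d^{-1/2}$. By the arithmetic--geometric mean inequality, the integrand of \eqref{eq:h} satisfies
\[
\sqrt{(Y-x)^2+2x}\leq Y-x+\frac{x(x+2)}{2Y}.
\]
Consequently $h\leq c_s+x(1+x/2)/\sqrt d$. Finally,
\[
d-(1+x/2)^2=x\,(2m-1+3x/4),
\]
and the last factor is at least $3/8-3/8=0$. For either sign of $x$, it follows that $x(1+x/2)/\sqrt d\leq x$. This proves \eqref{eq:h1}.

For \eqref{eq:h2}, let $S:=(I-\delta\sigma_z)^{1/2}$. Then $e^{2s}(c_s-h)$ is the mean of the smallest eigenvalue of
\[
e^{2s}SB_\varphi B_\varphi^\top S=Se^{\varphi J}\diag(1,e^{4s})e^{-\varphi J}S.
\]
It is therefore nondecreasing in $s$. By \eqref{eq:h1}, it is at least $1-\delta^2$ when $e^{2s}=2$. This proves \eqref{eq:h2}.

\emph{Part (a).} If $e^{2s}\leq2$ and $\delta\geq1$, then \eqref{eq:h1} gives $h-s_s\leq e^{-2s}\delta^2$, so $\nu_c=\infty$. For every $s$, we have $h(1)=c_s$ and
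\[
h'(1)=\frac1\pi\int_0^\pi\frac{\dd\varphi}{c_s+s_s\cos\varphi}=1.
\]
The derivative of $(h-s_s)/\delta^2$ at $\delta=1$ is thus $1-2e^{-2s}$. It is positive when $e^{2s}>2$, and then $\nu_c<\infty$.

\emph{Part (b).} Since $|a^\circ|^2=\max_{\delta\geq0}(2c\delta|a^\circ|-c^2\delta^2)$, Eq.~\eqref{eq:support} gives
\[
\max_{a\in\mathcal A}\frac{Q_c(1,a)}{c}
=\max_{\delta\geq0}\big[\nu(h-c_s)-2+c(1-\delta^2)\big].
\]
If $e^{2s}\leq2$, take $c=\nu/2$. By \eqref{eq:h1}, the bracket is at most $-2$. Otherwise, take $c=\nu(e^{-2s}+2/\nu_c)$. Then \eqref{eq:nuc} and \eqref{eq:h2} give $\nu h\leq\nu s_s+c\delta^2$ for all $\delta\geq0$, and the bracket is at most $2\nu/\nu_c-2<0$.

\emph{Part (c).} The choice $P=\diag(1,0)$ gives $bI\in\mathcal A$ with $b=1+\nu e^{-2s}/2$. Let $\delta>1$ attain the maximum in \eqref{eq:nuc}. Since $\nu>\nu_c$, the right side of \eqref{eq:support} exceeds $2b(\delta^2-1)$. Let $\diag(a_1,a_2)$, with $a_1\geq a_2$, attain that value, and put $r_\pm=\sqrt{a_1}\pm\sqrt{a_2}$. Then
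\[
2b(\delta^2-1)<\delta r_+r_--\frac{r_+^2+r_-^2}{2}\leq\frac{(\delta^2-1)r_-^2}{2},
\]
which is \eqref{eq:gap}. The rotations of $\diag(a_1,a_2)$ form a circle of matrices with trace greater than $4b$. Together with $bI$, they span a solid cone in $\mathcal A$. The interior of $\mathcal A$ therefore contains a multiple of $I$. Moving both matrices slightly toward it puts them in the interior and preserves \eqref{eq:gap}.
\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:bounded}}\label{app:bounded}

Constants in this subsection depend only on $s$ and $\nu$.

\emph{Fine scales.} Take $L=\omega$ in \eqref{eq:balance}. Then $\lambda\leq e^{2s}\omega/|\xi|^2$. For a suitable constant $r$, the region $|\xi|>r\sqrt\omega$ contributes at most $e^{-2s}g/2$ to the right side. Absorbing this term and averaging in time gives
\begin{align}\label{eq:high}
\langle g\rangle\leq C+C\Big\langle\int_{|\xi|\leq r\sqrt\omega}|w|^2\Big\rangle.
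\end{align}
This step does not use $\nu<\nu_c$.

\emph{Coarse scales.} Let $\Delta:=\pi/\omega$ and $\ell^2:=\Delta/\varepsilon$, with $\varepsilon\in(0,1)$ to be fixed. We smooth with the Poisson kernel
\[
\Pi(z)=\frac{\ell}{2\pi(\ell^2+|z|^2)^{3/2}},
\]
whose Fourier transform is $e^{-\ell|\xi|}$. It satisfies $|\partial_i\partial_j\Pi|\leq C\ell^{-2}\Pi$ and $\|\nabla\Pi\|\leq C\ell^{-2}$. Put $F_t:=\Pi*f_t$ and $H_t:=\Pi*A_t$. A tilde denotes the time average over $[t,t+\Delta]$.

By \eqref{eq:FP} and $|A|\leq Cf$,
\[
|\partial_tF|\leq|\nabla\Pi|*(|z|f)+C\ell^{-2}F.
\]
Integrate over the window, and apply Young's inequality and \eqref{eq:moment} to the first term. For all $t'\in[t,t+\Delta]$, this gives
\begin{align}\label{eq:slow}
\|F_{t'}-\widetilde F_t\|\leq C\varepsilon\big(1+\|\widetilde F_t\|\big).
\end{align}

At each $z$, the ratio $H_{t'}/F_{t'}$ is a weighted mean of the matrices $a_{t'}$. It therefore has the form \eqref{eq:at} with some $P\geq0$ of unit trace. Since $B_{\varphi+\pi}=-B_\varphi$, its average $a^\sharp(t,z)$ over the window belongs to $\mathcal A$. Moreover,
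\[
\widetilde H-a^\sharp\widetilde F=\frac1\Delta\int_t^{t+\Delta}\frac{H_{t'}}{F_{t'}}(F_{t'}-\widetilde F)\,\dd t',
\]
so this difference also obeys the bound \eqref{eq:slow}. Take $c$ and $q$ from Proposition~\ref{prop:geometry}(b). Since $|\widetilde H|\leq C\widetilde F$,
\begin{align}
\mathcal Q_t&:=2\pi\int Q_c(\widetilde F,\widetilde H)\,\dd z\nonumber\\
&\leq-q\|\widetilde F\|^2+C\varepsilon\|\widetilde F\|(1+\|\widetilde F\|)\nonumber\\
&\leq1-\tfrac q2\|\widetilde F\|^2,\label{eq:Qupper}
\end{align}
once $\varepsilon=\varepsilon(s,\nu)$ is fixed small enough.

We next bound $\mathcal Q_t$ from below. For complex arguments and a real unit vector $n$, Eqs.~\eqref{eq:Q} and \eqref{eq:nHn} imply
\[
Q_c(F,H)\geq|n^\top H^\circ n+cF|^2-2c\,\Re\big(\overline F\,n^\top Hn\big).
\]
Apply this in Fourier space with $n=\xi/|\xi|$, and discard the square. The pair of window averages also solves \eqref{eq:FPF}, so
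\[
\mathcal Q_t\geq2c\int\frac{e^{-2\ell|\xi|}}{|\xi|^2}(\partial_t+\xi\cdot\nabla)|\widetilde w|^2.
\]
Along each ray, $\widetilde w(0)=1$ and integration by parts give $\int_0^\infty e^{-2\ell\varrho}\partial_\varrho|\widetilde w|^2\dd\varrho\geq-1$. Hence
\[
\mathcal Q_t\geq2c(\dot{\mathcal F}_t-1),\qquad
\mathcal F_t:=\int e^{-2\ell|\xi|}\frac{|\widetilde w|^2-1}{|\xi|^2}.
\]
By \eqref{eq:moment}, $0\leq1-|\widetilde w|^2\leq C|\xi|^2$, so $\mathcal F_t$ is bounded in time. Comparison with \eqref{eq:Qupper} yields $\langle\|\widetilde F\|^2\rangle\leq2(1+2c)/q$. By \eqref{eq:slow}, $\langle\|F\|^2\rangle\leq C$.

On the disk in \eqref{eq:high}, $e^{-\ell|\xi|}\geq e^{-r\sqrt{\pi/\varepsilon}}$, which does not depend on $\omega$. The integral there is thus at most $C\|F_t\|^2$, and $\langle g\rangle\leq C$.
\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:unbounded}}\label{app:unbounded}

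We construct a smooth solution of \eqref{eq:FP} with large norm, and then show that a detector can follow it.

\emph{Step 1: one cycle.} Consider the open convex cone
\[
\mathcal C:=\{X=(f,A):f>0,\ A/f\in\operatorname{int}\mathcal A\}.
\]
We call $A/f$ the ratio of $X$. Take $a_1,a_2,b$ from Proposition~\ref{prop:geometry}(c), and set $c:=(\sqrt{a_1}-\sqrt{a_2})^2>4b$ and $r:=\sqrt{a_2/c}$. Then $a_1=c(1+r)^2$ and $a_2=cr^2$. Define
\begin{gather*}
E_1=(1,\diag(0,c)),\quad E_2=(1,\diag(c,0)),\\
E_3=(0,cI),\quad (x_1,x_2,x_3)=(1,1,r),\\
d_1=d_2=\frac{1+2r}{1+r},\quad d_3=1+r-\frac{2b}{c}.
\end{gather*}
The point $X_0:=\sum_jx_jE_j$ has ratio $\alpha I$, where $\alpha=c(1+r)/2$. It lies in $\mathcal C$ because $b<\alpha<(a_1+a_2)/2$. The points $X_0-d_jE_j$ have ratios $\diag(a_1,a_2)$, $\diag(a_2,a_1)$, and $bI$, so they also lie in $\mathcal C$. Since $d_3>r+1/2$,
\begin{align}\label{eq:exponent}
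\sum_j\frac{x_j}{d_j}<\frac{2(1+r)}{1+2r}+\frac{2r}{1+2r}=2.
\end{align}

For small $\varepsilon>0$, let $X_j:=X_{j-1}+\varepsilon x_jE_j$, so that $X_3=(1+\varepsilon)X_0$. By openness, $X_j$ and $X_{j-1}-d_jE_j$ lie in $\mathcal C$. By \eqref{eq:exponent}, we may also assume
\[
(1+\varepsilon)^2\prod_j\frac{d_j}{d_j+\varepsilon x_j}>1.
\]
Choose smooth $1$-periodic functions $\zeta_j$ with mean zero and values in $[-d_j,\varepsilon x_j]$, equal to $\varepsilon x_j$ on a fraction $\pi_j$ of the period. The fraction $\pi_j$ can be arbitrarily close to $d_j/(d_j+\varepsilon x_j)$. We can thus arrange
\[
\Gamma:=(1+\varepsilon)^2\pi_1\pi_2\pi_3>1.
\]

Next, choose smooth functions $u_j\geq0$ on $\mathcal C$, homogeneous of degree one, such that $u_j(X_{j-1})=1$ and
\[
X+u_j(X)\zeta E_j\in\mathcal C
\quad\text{for }X\in\mathcal C,\ \zeta\in[-d_j,\varepsilon x_j].
\]
It suffices to multiply a suitable multiple of $f$ by a $[0,1]$-valued bump function of the ratio, supported near the ratio of $X_{j-1}$.

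Let $\Phi\geq0$ be continuous on $\mathcal C$ and homogeneous of degree two. The function
\[
(T_j\Phi)(X):=\int_0^1\Phi\big(X+u_j(X)\zeta_j(\phi)E_j\big)\dd\phi
\]
has the same properties. Keeping only the phases at which $\zeta_j=\varepsilon x_j$ gives
\begin{align}\label{eq:cycle}
(T_1T_2T_3\Phi)(X_0)\geq\Gamma\,\Phi(X_0).
\end{align}

\emph{Step 2: exact solutions.} Let $f^0:=e^{-|z|^2/\alpha}/(\pi\alpha)$. Then $X^0:=f^0X_0/2$ is a stationary solution of \eqref{eq:FP}. Call a smooth $\mathcal C$-valued field $X(t,z)$ \emph{admissible} if it solves \eqref{eq:FP}, has period one in $t$, has $\int f\,\dd z=1$, and equals $X^0$ for $|z|\geq2$. Set
\[
\mathcal V(\Phi):=\sup_{X\ \rm admissible}\ \min_t\int_{|z|\leq1}\Phi(X(t,z))\,\dd z.
\]
We claim that $\mathcal V(\Phi)\geq\mathcal V(T_j\Phi)$.

For every smooth $\psi(t,z)$, both
\begin{align*}
\mathcal L\psi&:=\big(\nabla^2\psi,\ 2(\partial_t\psi-z\cdot\nabla\psi)I\big),\\
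\mathcal L'\psi&:=(0,\ \adj\operatorname{Hess}\psi)
\end{align*}
solve the linear equation \eqref{eq:FP}. The first does so because $\nabla^2(z\cdot\nabla\psi)=\nabla\cdot(z\nabla^2\psi)$ in two dimensions. The second does so because $\adj\operatorname{Hess}\psi$ is divergence free.

Given an admissible $X$, put $u:=\chi(z)u_j(X)$. Here $0\leq\chi\leq1$ is smooth, equals one for $|z|\leq1$, and is supported in $|z|<2$. Let $\zeta_j^{(1)}$ and $\zeta_j^{(2)}$ be periodic first and second antiderivatives of $\zeta_j$, and let $N$ be a large integer. For $j=1,2$, define
\begin{gather*}
\phi_N=Nz_j,\qquad\psi=N^{-2}u\,\zeta_j^{(2)}(\phi_N),\\
X^N=X+\mathcal L\psi+c\mathcal L'\psi.
\end{gather*}
For $j=3$, define
\begin{gather*}
\phi_N=N^3t+Nz_1,\qquad\psi=\tfrac c2N^{-3}u\,\zeta_3^{(1)}(\phi_N),\\
X^N=X+\mathcal L\psi.
\end{gather*}
In each case, differentiation gives, uniformly in $(t,z)$,
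\[
X^N=X+u\,\zeta_j(\phi_N)E_j+O(1/N).
\]
For $|z|\leq2$, the leading terms lie in a fixed compact subset of $\mathcal C$. The added density has zero integral. Hence $X^N$ is admissible for large $N$.

At each fixed time, $\phi_N$ oscillates rapidly in $z$. By uniform continuity, the integral of $\Phi(X^N)$ over the unit disk converges to that of $(T_j\Phi)(X)$, uniformly in $t$. This proves the claim.

Now take $\Phi=f^2$. Apply the claim $3n$ times, evaluate on $X^0$, and use \eqref{eq:cycle} and homogeneity. This gives
\[
\mathcal V(f^2)\geq\Gamma^n\int_{|z|\leq1}(f^0)^2\,\dd z
\]
for every $n$. There is therefore an admissible field $(f^*,A^*)$ with $\|f^*_t\|^2\geq4G$ for all $t$.

\emph{Step 3: the protocol.} The ratio $a^*:=A^*/f^*$ is smooth, periodic in time, and constant for $|z|\geq2$. Its values lie in a compact subset of $\operatorname{int}\mathcal A$, so $a^*-I\geq2c_0I$ for some $c_0>0$. From now on, constants may depend on this field and on $s,\nu,\eta$, but not on $M$ or $\omega$.

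Let $\Delta=\pi/\omega$, $t_j=j\Delta$, and $m_j=\mu_{t_j}/\sqrt M$. On $[t_j,t_{j+1})$, play a piecewise constant angle waveform for which the average of $a_t$ is within $\Delta$ of $a^*(t_j,m_j)$. Such a waveform exists because each $P$ in \eqref{eq:Aset} is a mixture of two rank-one projectors, between which we can switch rapidly. By compactness, a finite list of waveforms suffices.

The detector locates the state accurately on the scale of the pattern. Indeed, $\sigma_t:=\Sigma_t/M$ is bounded and, by \eqref{eq:single}, satisfies
\[
\dot\sigma=-2\sigma+a_t-M^2\sigma r_t\sigma,\qquad r_t:=4\eta\adj(a_t-I).
\]
Over any unit time interval, $\int\tr(\sigma r_t\sigma)\dd t\leq C/M^2$. The Cauchy--Schwarz inequality then gives $\int\tr(r_t\sigma)\dd t\leq C/M$.

For $t\in[t_{j-1},t_j]$, we have $\sigma_{t_j}\leq\sigma_t+C\Delta I$, since $\dot\sigma\leq CI$. For small $\Delta$, the average of $r_t$ over that interval is at least $4\eta c_0I$. Therefore
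\[
\Delta\tr\sigma_{t_j}\leq C\Delta^2+C\int_{t_{j-1}}^{t_j}\tr(r_t\sigma_t)\dd t.
\]
By \eqref{eq:gauss} and \eqref{eq:moment}, $\E|Z_t-m_j|^2\leq C(\Delta+\E\tr\sigma_{t_j})$ for $t\in[t_j,t_{j+1})$. Writing $j(t)$ for this index and summing, we obtain for every $T\geq1$
\begin{align}\label{eq:local}
\int_T^{T+1}\E|Z_t-m_{j(t)}|^2\dd t\leq C(\Delta+1/M).
\end{align}

\emph{Step 4: comparison.} Let $Y$ solve the classical equation
\[
\dd Y=-Y\dd t+a^*(t,Y)^{1/2}\dd W,
\]
and put $v(t,z):=\E[f_T^*(Y_T)\,|\,Y_t=z]$. The coefficients have bounded derivatives of all positive orders. On $[T-L,T]$, the spatial derivatives of $v$ up to order four are therefore bounded by a constant $C_L$, independent of $T$. The backward Kolmogorov equation then gives $|\partial_t\operatorname{Hess}v|\leq C_L(1+|z|)$. Combining that equation with \eqref{eq:FP},
\begin{multline*}
\E f^*_T(Z_T)-\E v(T-L,Z_{T-L})\\
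=\frac12\int_{T-L}^T\E\tr\big[(a_t-a^*(t,Z_t))\operatorname{Hess}v(t,Z_t)\big]\dd t.
\end{multline*}
Let $T\geq L+1$. On each sampling interval, replace the argument $(t,Z_t)$ by $(t_j,m_j)$. By \eqref{eq:moment} and \eqref{eq:local}, the total error is at most $C_L\sqrt{\Delta+1/M}$. After the replacement, each complete interval contributes $O(\Delta^2)$, by the choice of waveform. The two incomplete intervals contribute $O(\Delta)$.

We now use Harris' theorem~\cite{hairer} in the following form. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PV\leq\vartheta V+C$, with $V\geq0$ and $\vartheta<1$. Suppose also that on each sublevel set of $V$ it dominates a fixed nonzero measure. Then it has a unique invariant law $\varpi$, and
\[
|\mathcal P^L\phi-\varpi(\phi)|\leq C'e^{-c'L}(1+V)\sup|\phi|
\]
for bounded $\phi$. The constants $C',c'>0$ depend only on the constants in these hypotheses.

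The time-one kernel of $Y$ satisfies the hypotheses with $V=|z|^2$, uniformly in the starting time. Indeed, the drift is $-z$, the diffusion is bounded and uniformly elliptic, and the transition density is positive and continuous. Since $f^*$ is a periodic solution of the forward equation, it gives the invariant law. For integer $L$, we conclude from \eqref{eq:moment} that
\[
\Big|\int f_Tf_T^*\,\dd z-\int(f^*_T)^2\dd z\Big|\leq Ce^{-c'L}+C_L\sqrt{\Delta+1/M}.
\]
Choose $L$, and then $M_0$, so that the right side is at most half of $\min_t\int(f_t^*)^2\dd z$. The Cauchy--Schwarz inequality gives $\|f_T\|\geq\|f^*_T\|/2$. Hence $g_T\geq G$ for all $T\geq L+1$.
\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:two}}\label{app:two}

Let $\Lambda:=k_1e^{2s}/4$ and $K_t:=M(a_t-I)$. Then \eqref{eq:riccati} reads
\begin{align}\label{eq:ric2}
\dot\Sigma=-2\Sigma+MI+K_t-4\eta\Sigma(\adj K_t)\Sigma.
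\end{align}
At $\theta=0$, we have $K_t=\Lambda n_tn_t^\top$, where the unit vector $n_t$ rotates at frequency $\omega$. At $\theta=\pi/2$, we have $K_t\leq I$ for large $s$. Below, matrix norms are operator norms, and constants do not depend on $s$ or $\omega$.

\emph{The protocol.} There are three kinds of blocks.
\begin{itemize}
\item A \emph{rest} holds $\theta=\pi/2$ for a time $\tau$.
\item A \emph{scan} holds $\theta=0$ for a time $N/\Lambda$.
\item A \emph{radial block} also lasts $N/\Lambda$. It uses $\theta=0$ while $n_t$ is within $\pi/4$ of the line spanned by the mean at the start of the block, and $\theta=\pi/2$ otherwise.
\end{itemize}
A scan that ends with $|\mu|\leq\varrho$ is followed by a rest. In all other cases, including the start, the next block is a scan if $|\mu|\leq r_0$ and is radial otherwise. We choose $(\varrho,\tau)$, $N$, $r_0$, $s$, and $\omega$ in this order.

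\emph{Rests.} During a rest, the coefficients of \eqref{eq:gauss} are bounded independently of $s$ and $\omega$. The distance $\|\hat\rho-\hat\rho_\eta\|_2$ is a bounded continuous function of $(\mu,\Sigma)$. We can therefore fix $\varrho>0$ and $0<\tau\leq1/(M+1)$ with the following property. In any rest that starts with $|\mu|\leq\varrho$ and $\|\Sigma-\Sigma_\eta\|\leq\varrho$, the expected distance stays below $\epsilon/2$.

\emph{Covariances in the fast blocks.} Measure time in units of $1/\Lambda$, and let $\Lambda$ and $\omega/\Lambda$ tend to infinity. The running integral of $K_t/\Lambda-\bar K$ then tends to zero uniformly over the block. Here $\bar K=I/2$ for a scan. For a radial block, in radial and tangential coordinates,
\[
\bar K=\diag(\lambda_+,\lambda_-),\qquad\lambda_\pm=\frac14\pm\frac1{2\pi}.
\]
By integration by parts and Gr\"onwall's inequality, the solution of \eqref{eq:ric2} converges to that of $\Sigma'=\bar K-4\eta\Sigma(\adj\bar K)\Sigma$. The convergence is uniform over bounded initial data, directions, and starting times.

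The substitution $\Sigma=\bar K^{1/2}S\bar K^{1/2}$ turns the limiting equation into $S'=I-4\eta(\det\bar K)S^2$. Its solutions converge uniformly over all $S(0)\geq0$. Hence $\Sigma$ tends to $\bar K/(2\sqrt{\eta\det\bar K})$. This limit is $\Sigma_\eta$ for a scan, and it is less than $2I/\sqrt\eta$ for both blocks.

Put $C_0:=M+3/\sqrt\eta$. Take $N$ large, and then $\Lambda$ and $\omega/\Lambda$ large. Every fast block that starts with $\Sigma\leq C_0I$ then ends with $\Sigma\leq2I/\sqrt\eta$, and a scan ends within $\varrho$ of $\Sigma_\eta$. A rest adds at most $I$ and always follows a scan. By induction, $\Sigma\leq C_0I$ at the start of every block.

\emph{Means.} Given the past, a fast block maps $\mu$ to $e^{-N/\Lambda}\mu+\xi$, where $\xi$ is a centered Gaussian vector. Its covariance is
\[
\Xi=\int e^{-2(t_{\rm end}-t)}(MI+K_t)\dd t+e^{-2N/\Lambda}\Sigma_{\rm start}-\Sigma_{\rm end}.
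\]
In the regime above, $\|\Xi-N\bar K\|\leq C_0+1$. Since $\lambda_+-2\lambda_->1/5$, we may assume $N$ so large that
\begin{align*}
\tfrac N4I\leq\Xi\leq NI&\quad\text{in a scan},\\
\Xi_{11}-2\Xi_{22}\geq N/5&\quad\text{in a radial block}.
\end{align*}

Let $V(\mu)=|\mu|^{1/2}$. Its Hessian in radial and tangential coordinates is $|\mu|^{-3/2}\diag(-\frac14,\frac12)$. Taylor's formula and the Gaussian tail bound give, for large $|x|$ on the radial axis,
\[
\E V(x+\xi)=V(x)-\frac{\Xi_{11}-2\Xi_{22}}{8|x|^{3/2}}+O(|x|^{-5/2}).
\]
Apply this at $x=e^{-N/\Lambda}\mu$, and fix $r_0$ large. In a radial block, the expected change of $V$ is then at most
\[
-c_1\big(|\mu|^{-3/2}+|\mu|^{1/2}/\Lambda\big)\leq-c_1\Lambda^{-3/4}
\]
for some $c_1>0$. In a scan or a rest it is at most $C$, because $V$ is subadditive. Each scan starts with $|\mu|\leq r_0$, so it leads to a rest with conditional probability at least some $p_0>0$.

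\emph{Counting blocks.} Let $n_{\rm rest}$, $n_{\rm scan}$, and $n_{\rm rad}$ count the blocks started before time $T$. These counts are bounded, so optional stopping applies. Since $V\geq0$ and $V(\mu_0)=0$,
\begin{gather*}
n_{\rm rest}\leq T/\tau+1,\qquad p_0\E n_{\rm scan}\leq T/\tau+2,\\
c_1\Lambda^{-3/4}\E n_{\rm rad}\leq C\,\E(n_{\rm scan}+n_{\rm rest}).
\end{gather*}
The expected time spent outside rests is therefore at most
\[
\frac N\Lambda\E(n_{\rm scan}+n_{\rm rad})\leq C\Lambda^{-1/4}(T+1).
\]
It follows that $\langle\E\|\hat\rho-\hat\rho_\eta\|_2\rangle\leq\epsilon/2+C\Lambda^{-1/4}$. For large $s$, convexity of the norm gives \eqref{eq:close}. The purity estimate follows from $|\bar p_t-\sqrt\eta|\leq2\|\bar\rho_t-\hat\rho_\eta\|_2$.

\emph{Converse.} This is the efficiency-threshold argument of Ref.~\cite{source}, applied along each trajectory. For $d=\det\Sigma$, Eq.~\eqref{eq:ric2} gives
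\[
\dot d=M\tr\Sigma-4d+\Big(\frac1{4\eta}-d\Big)\tr(R_t\Sigma).
\]
Since $\tr\Sigma\geq2\sqrt d$, the right side is nonnegative whenever $d\leq1/(4\eta)\leq M^2/4$. Initially $d=M^2/4$, so $d\geq1/(4\eta)$ at all times. Thus $\tr\hat\rho_t^2=1/(2\sqrt d)\leq\sqrt\eta$, and $\bar p_t\leq\E\tr\hat\rho_t^2$ by convexity.
\hfill$\blacksquare$

\end{document}
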